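# On the Best Achievable Accuracy of Angular Speed Estimation for Rapidly Spinning Rigid Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rigid body with known inertia is driven by an isotropic white torque of intensity $\sigma$, and its attitude matrix is measured in white noise of intensity $\nu$. We study how accurately any estimator can recover the angular momentum $q$ and the angular speed $\omega$ as the spin rate tends to infinity, the rescaled state having a limiting density. For every inertia matrix and noise level, the squared momentum error asymptotically dominates an exponential random variable with mean $\sqrt2\,\sigma\nu|q|$. An explicit estimator attains this order at every noise level, and the constant $\sqrt2$ is attainable as $\nu\to0$. The angular speed behaves differently: unless the inertia is spherical, no estimator has a vanishing relative error. For such bodies, as $\nu\to0$, the optimal error has size $\sigma^{1/4}\nu^{3/4}|q|$, and we compute its limit law. Attainability is meant in distribution, with the limit in the spin rate taken before the limit in $\nu$.

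## I. Introduction

### A. Background

With exact measurements, gyro-free estimation of angular speed is well understood. Observers have been built on quaternions [1], on $\mathrm{SO}(3)$ [2], with hybrid logic [3], and from vector measurements [4], [5]. Ferrante and Besançon [6] obtain global convergence by estimating the inertial angular momentum with an auxiliary matrix that may leave $\mathrm{SO}(3)$. Their design avoids attitude estimation altogether. They prove robustness to small noise on compact sets, observe a trade-off between speed and noise sensitivity in simulations, and leave a finer noise analysis open.

These works analyze particular observers and do not determine the accuracy that is possible. The Cramér–Rao bound of [7] applies to all estimators, but it concerns the attitude when the angular speed is known. Small-noise filtering theory [8] keeps the dynamics fixed. It does not cover a body that makes unboundedly many turns within the memory of the filter, where the inertia tensor oscillates rapidly in the inertial frame. To our knowledge, neither the optimal rates nor the optimal constants were known in this regime.

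### B. Contributions and outline of the paper

For the model of Section II, in the limit of fast spin, we prove the following.

1. Every estimator has a squared momentum error at least as large, in distribution, as an exponential variable with mean $\sqrt2\,\sigma\nu|q|$. The bound does not depend on the inertia (Theorem 1, Section III). Thus no observer has a mean square error bounded uniformly in the speed, however small the noise.
2. A matrix low-pass filter and two periodograms attain the order $\sigma\nu|q|$ in distribution at every noise level. A refinement attains the bound itself as $\nu\to0$ (Theorems 2 and 3, Section IV).
3. For a nonspherical body, the angular speed error is proportional to the speed. Its optimal law as $\nu\to0$ is given by an explicit $2\times2$ matrix (Theorem 4, Section V).

The idea of [6] therefore survives noise for the momentum: the estimator of Theorem 2 uses no attitude estimate. For the angular speed of a nonspherical body, the attitude error is the dominant term. Section VI gives two examples.

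Several tools are borrowed. Perturbing paths through Girsanov's theorem goes back to Bobrovsky and Zakai [9]. Averaging over Gaussian shifts, sample splitting and one-step estimators come from the Hájek–Le Cam theory [10]. Reading the two frequencies of a tumbling body from a spectrum is familiar in asteroid photometry [11]. The main new devices are a perturbation that turns the momentum at a cost independent of the inertia (Lemma 2), and a six-tap filter that separates the direction of the momentum from the much larger phase errors (Lemma 5).

### C. Notation and Preliminaries

We write $[v]$ for the matrix of $y\mapsto v\times y$, and $e_1,e_2,e_3$ for the canonical basis. Matrices carry the Frobenius inner product, so $|[v]R|^2=2|v|^2$ for $R\in\mathrm{SO}(3)$. A star denotes an adjoint. The symbols $O_P$ and $o_P$ denote orders in probability. We use Anderson's inequality [10, Ch. 8]: a centered Gaussian law gives at least as much mass to a centered ball as to any translate of it.

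**Property 1.** Let $dY=R\,dt+\nu\,dN$ on $[0,\Lambda]$, with $N$ a standard Brownian motion. Let $R,R^c$ be bounded random paths, jointly independent of $N$, where $R^c$ takes countably many values and has entropy $\mathsf H$. Then
$$\int_0^\Lambda \mathbb E\big|R_t-\mathbb E[R_t\mid Y_{[0,t]}]\big|^2dt\le 2\nu^2\mathsf H+\int_0^\Lambda\mathbb E|R_t-R^c_t|^2dt .$$

*Proof.* By Duncan's theorem [12], the left side is $2\nu^2$ times the mutual information $\mathsf I(R;Y)$. This information is at most $\mathsf H+\mathsf I(R;Y\mid R^c)$. The last term is at most the mean relative entropy between the observation laws with drifts $R$ and $R^c$, which is $(2\nu^2)^{-1}\int\mathbb E|R-R^c|^2$. ∎

### D. Preliminaries on Torque-Free Motion

Let the inertia matrix satisfy $J^{-1}=\operatorname{diag}(a_1,a_2,a_3)$ with $a_1\ge a_2\ge a_3>0$. The body is *spherical* if $a_1=a_3$. For $x=(R,\xi)\in\mathrm{SO}(3)\times(\mathbb R^3\setminus\{0\})$, put
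$$n=\xi/|\xi|,\quad \Pi=\mathbf I-nn^{\mathsf T},\quad m=R^{\mathsf T}n,\quad h=m^{\mathsf T}J^{-1}m,\quad w=RJ^{-1}m .$$
Let $\Phi_t$ be the flow of $\dot R=[w]R$, $\dot\xi=0$, and let $X$ be the derivative along it. This is torque-free motion with unit momentum $n$. It commutes with $R\mapsto e^{\psi[n]}R$, and
$$Xm=V(m):=m\times J^{-1}m,\qquad Xh=0 .$$

Suppose the body is not spherical. For $a_3<h<a_2$, the vector $m$ follows one of two periodic orbits, which are exchanged by a symmetry of the body. Its components are multiples of the Jacobi functions cn, sn, dn [13, §37]. The modulus $\kappa$, period $P$ and time average $\overline m=\pm\mu e_3$ are given by
$$\kappa^2=\frac{(a_1-a_2)(h-a_3)}{(a_2-a_3)(a_1-h)},\quad P=\frac{4\mathsf K(\kappa)}{\sqrt{(a_2-a_3)(a_1-h)}},\quad \mu=\frac{\pi}{2\mathsf K(\kappa)}\sqrt{\frac{a_1-h}{a_1-a_3}},$$
where $\mathsf K$ is the complete elliptic integral of the first kind. For $a_2<h<a_1$, exchange the indices 1 and 3. On each of these intervals:

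- **(F1)** $\mu$ is a positive, strictly monotone function of $h$.
- **(F2)** The Fourier coefficients of $m_2$ of order $\pm1$ are strictly the largest in modulus. This follows from the Fourier series of sn.
- **(F3)** $\Phi_P(R)=e^{\Delta(h)[n]}R$ for an analytic real function $\Delta$, which we fix. By Montgomery's formula [14], $\Delta-hP$ is a solid angle up to an additive constant, hence bounded. Since $P\to\infty$ as $h\to a_2$, $\Delta$ is not constant.

Let $\mathcal U$ be the set where $h\notin\{a_1,a_2,a_3\}$, $\Delta(h)\notin\pi\mathbb Z$ and $\Delta'(h)\ne0$. By (F3), it is open and has full measure. Near each invariant torus in $\mathcal U$, choose a smooth section $R_0(I)$, where $I=(\xi,h)$. Then
$$R=\Psi(\varphi,I):=e^{(\varphi_2-\Delta\varphi_1/2\pi)[n]}\,\Phi_{P\varphi_1/2\pi}(R_0(I))\tag{1}$$
defines a chart with $\varphi\in(\mathbb R/2\pi\mathbb Z)^2$, in which $X\varphi=f(h):=(2\pi,\Delta)/P$.

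For a spherical body, let $\mathcal U=\{\xi\neq0\}$, $P=\pi/(2a_1)$, $\Delta=\pi/2$, $\overline m=m$ and $\mu=1$. The identity $\Phi_P(R)=e^{\Delta[n]}R$ still holds. The charts are $R=e^{\varphi[n]}R_0(I)$, with one angle, $I=(\xi,m)$ and $f=a_1$.

A function $g$ has *weight* $j$ if $g(e^{\psi[n]}R,\xi)=e^{ij\psi}g(R,\xi)$. For weight 0, let $\overline g$ be its average over the time $P$. For weight $\pm1$, put $\overline g=0$.

**Property 2.** If $g$ is smooth on $\mathcal U$ and has weight $0$ or $\pm1$, then $g-\overline g=Xg^\sharp$ for a smooth $g^\sharp$ of the same weight.

*Proof.* For weight 0, take $g^\sharp=P^{-1}\int_0^P t\,g\circ\Phi_t\,dt$. For weight $\pm1$, take $g^\sharp=(e^{\pm i\Delta}-1)^{-1}\int_0^Pg\circ\Phi_t\,dt$. ∎

## II. Problem Statement and Solution Outline

We consider the plant of [6] with an unknown random torque and additive measurement noise:
$$\dot R=[\omega]R,\qquad \omega=RJ^{-1}R^{\mathsf T}q,\qquad dq=\sigma\,dW,\qquad dY=R\,dt+\nu\,dN .\tag{2}$$
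Here $W$ and $N$ are independent standard Brownian motions in $\mathbb R^3$ and $\mathbb R^{3\times3}$, independent of the initial state. The parameters $J$ and $\sigma,\nu>0$ are known. Let $\mathcal F_t$ be the full past of (2). An *estimator* is any function of $Y_{[0,T]}$ and of independent auxiliary randomness.

The spin rate is measured by a parameter $\rho\to\infty$, on which $T$, the initial law and the estimator may depend. Put $x_t=(R_t,q_t/\rho)$ and $L=\rho\log\rho$. Then $\omega_t=|q_t|\,w(x_t)$.

**Assumption 1.** $T\ge L$, and the law of $x_{T-L}$ converges in total variation to a law $\mathcal L$ that has a density.

Two situations are covered.

- **(A) Fast initial spin.** The state $x_0$ has any fixed density, and $T=L$.
- **(B) Long time.** The body starts at rest with uniformly distributed attitude, and $T=\rho^2$.

To check (B), note that for fixed $q$ the attitude equation has divergence $\sum_ja_je_j\cdot(R^{\mathsf T}q\times e_j)=0$. Hence, given $W$, the flow of (2) preserves volume. In (B), $R_t$ is therefore uniform and independent of $q_t=\sigma W_t$.

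Our goal is to find the best probabilities
$$p_q(s)=\sup_{\hat q}\mathbb P\big(|\hat q-q_T|^2\le s\,\sigma\nu|q_T|\big),\qquad p_\omega(s)=\sup_{\hat\omega}\mathbb P\big(|\hat\omega-\omega_T|^2\le s\,\sigma^{1/2}\nu^{3/2}|q_T|^2\big)$$
for $s>0$. The two normalizations reflect two time scales. The direction $n_t$ diffuses with intensity $\sigma/|q|$ and can be averaged over a time of order $\nu|q|/\sigma$. The angles $\varphi_t$ behave like integrated Brownian motions and, for small $\nu$, can be averaged only over a time of order $\sqrt{\nu/\sigma}$.

*Conventions.* Our lower bounds are conditional on the past and uniform over compact subsets of $\mathcal U$. Our estimators use only data after $T-L$. By approximation in total variation, we may therefore assume in the proofs that $x_{T-L}$ has a fixed bounded density with compact support in $\mathcal U$. We write $r=|q_{T-L}|$. In statements about the random motion, $n,\Pi,h,\mu,\overline m$ without a time index are evaluated at $T-L$.

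For a nonspherical body, put $\vartheta=\overline{|V|^2}>0$ and
$$\Sigma(h)=ff^{\mathsf T}+4\vartheta f'f'^{\mathsf T}.\tag{3}$$
This matrix is positive definite on $\mathcal U$, because $\Delta'\ne0$.

**Lemma 1.** With probability tending to one, $x_t$ stays in a compact part of one chart on $[T-L,T]$. Moreover:

(i) On a subinterval of length $\Lambda$, $I_t$ varies by $O_P(\sqrt\Lambda/\rho)$.

(ii) In that compact set, $F_t:=|q_t|f(h_t)$ and $\varphi_t$ satisfy
$$d\varphi=F\,dt+O(\rho^{-1})dW+O(\rho^{-2})dt,\qquad dF=O(1)dW+O(\rho^{-1})dt .$$

(iii) For $g$ as in Property 2, $\int_{t}^{t'}(g-\overline g)=O_P(\rho^{-1})$ along the motion, uniformly in $t,t'\in[T-L,T]$. The same holds for the integral of $R_t-n_t\overline m_t^{\mathsf T}$.

(iv) For a nonspherical body and fixed $\Lambda$, conditionally on $\mathcal F_{T-\Lambda}$, the process $(F_t-F_{T-\Lambda})/\sigma$ converges in law to a Brownian motion with covariance $\Sigma(h)$. Given $\mathcal F_{T-L}$, the angle $\varphi_T$ is asymptotically uniform.

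*Proof.* For smooth $g$, Itô's formula reads
$$dg(x_t)=|q_t|\,Xg\,dt+\sigma\rho^{-1}\partial_\xi g\,dW+O(\rho^{-2})dt .$$
Since $XI=0$, Doob's inequality for the stopped process gives (i) and the first assertion. Applying the formula to $\varphi$ and $|\xi|f$ gives (ii). Applying it to $g^\sharp/|\xi|$ gives (iii). For the last part of (iii), write $R=nm^{\mathsf T}+\Pi R$, where $\Pi R$ is a sum of functions of weights $\pm1$.

The martingale part of $dF$ is $\sigma\big(fm^{\mathsf T}+2f'(J^{-1}m-hm)^{\mathsf T}\big)R^{\mathsf T}dW$. Its covariance rate $\sigma^2(ff^{\mathsf T}+4|V|^2f'f'^{\mathsf T})$ has weight 0. Item (iii) and the martingale central limit theorem give the Brownian limit. For $j\in\mathbb Z^2\setminus\{0\}$, the modulus of $\mathbb E[e^{ij\cdot\varphi_T}\mid\mathcal F_{T-\Lambda}]$ then tends to $\exp(-\sigma^2\Lambda^3j^{\mathsf T}\Sigma j/6)$. Letting $\Lambda\to\infty$ proves uniformity. ∎

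## III. A Lower Bound for All Estimators

We compare a motion with a slowly rotated copy of it. A plain slow rotation needs an oscillating torque, which would make the bound depend on $J$. The next result removes this torque.

**Lemma 2.** Fix $\xi\neq0$ and $e\perp n$. There are smooth functions $b,c$ from $\{R:(R,\xi)\in\mathcal U\}$ to $\mathbb R^3$ such that $z:=RJ^{-1}R^{\mathsf T}b$ satisfies
$$Xb+z\times n=e\times n,\qquad z-e=Xc .\tag{4}$$

*Proof.* For a spherical body, take $b=e/a_1$ and $c=0$. Otherwise write $b=R\beta$. The first equation becomes
$$X\beta-DV(m)\beta=R^{\mathsf T}(e\times n).$$
Its right side is orthogonal to $m$ and is a sum of functions of weights $\pm1$.

Choose a smooth tangent field $V_1(m)$ on the sphere, away from the critical points of $h$, with $dh(V_1)=1$. On tangent fields that depend only on $m$, the operator $X-DV$ is the Lie bracket with $V$. It annihilates $V$. Since $dh(V)=0$ and $dh(V_1)=1$, it sends $V_1$ into $\ker dh$, hence to $g_0(m)V$ for a smooth $g_0$.

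Write the right side as $g_1V_1+g_2V$, and seek $\beta=\beta_1V_1+\beta_2V$. We obtain
$$X\beta_1=g_1,\qquad X\beta_2=g_2-g_0\beta_1 .$$
Property 2 solves these equations in turn, by real sums of functions of weights $\pm1$. It then applies to $n\cdot z=m\cdot J^{-1}\beta$, giving the component of the second equation along $n$. The first equation gives the other components, because $\Pi(z-e)=-X(n\times b)$. ∎

**Theorem 1.** Let Assumption 1 hold. For all $J,\sigma,\nu$ and $s>0$,
$$\limsup_{\rho\to\infty}p_q(s)\le1-e^{-s/\sqrt2}.$$
Moreover, every estimator satisfies $\liminf\rho^{-1}\mathbb E|\hat q-q_T|^2\ge\sqrt2\,\sigma\nu\int|\xi|\,d\mathcal L$. In case (B), this reads
$$\liminf_{T\to\infty}T^{-1/2}\,\mathbb E|\hat q-q_T|^2\ge4\sigma^2\nu/\sqrt\pi .$$

*Proof.* Condition on $\mathcal F_{T-L}$. Take a smooth, compactly supported $\chi$ on $(-\infty,0]$ with $\chi(0)=1$, and put
$$\ell=\frac{\nu r}{\sqrt2\,\sigma},\qquad \alpha(t)=\sqrt{\sigma\nu/r}\;\chi\Big(\frac{t-T}{\ell}\Big).$$
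For large $\rho$, $\alpha$ vanishes near $T-L$.

*Step 1: a second motion.* Fix $e\perp n$ and take $b,c,z$ from Lemma 2 with $\xi=q_{T-L}/\rho$. Cut off $b$ and $c$ smoothly outside a neighborhood of the initial torus, keeping $z=RJ^{-1}R^{\mathsf T}b$. By Lemma 1, (4) holds at $R_t$ for all $t\in[T-L,T]$, with probability tending to one. Define
$$\dot Q=Q[\dot\alpha z(R_t)],\quad Q_{T-L}=\mathbf I,\qquad R'=QR,\qquad q'=Q\big(q+\dot\alpha b(R_t)\big).$$
Then $\dot R'=[Q(\omega+\dot\alpha z)]R'$ and $Q(\omega+\dot\alpha z)=R'J^{-1}R'^{\mathsf T}q'$. So $(R',q')$ satisfies the attitude equation in (2) exactly. Furthermore,
$$dq'=Q(\sigma\,dW+u\,dt),\qquad u=\dot\alpha z\times(q+\dot\alpha b)+\ddot\alpha b+\dot\alpha\,\tfrac{d}{dt}b(R_t).$$

Since $q_t=r(n+o_P(1))$, we have $\frac d{dt}b(R_t)=r(Xb+o_P(1))$, and likewise for $c$. Also $\dot\alpha=O(\rho^{-3/2})$ on a support of length $O(\rho)$, so $Q=\mathbf I+[\int\dot\alpha z]+O(\rho^{-1})$. Use (4), and integrate $\dot\alpha\frac{d}{dt}c(R_t)$ by parts. Uniformly on the support of $\alpha$, this gives
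$$u=r\dot\alpha\,e\times n+o_P(\rho^{-1/2}),\qquad Q=\mathbf I+\alpha[e]+o_P(\rho^{-1/2}).\tag{5}$$
In particular,
$$q'_T-q_T=\sqrt{\sigma\nu r}\,\big(e\times n+o_P(1)\big).\tag{6}$$

*Step 2: change of measure.* Let $D_e$ be the Girsanov density under which $W+\sigma^{-1}\int u$ and $N+\nu^{-1}\int(R-R')$ are independent Brownian motions. It has mean one, since $u$ grows at most linearly in $W$. As $Q$ is adapted and orthogonal, $(R',q',Y)$ has under $D_e\mathbb P$ the law that $(R,q,Y)$ has under $\mathbb P$.

Define $S\in n^\perp$ by
$$e\cdot S=-\frac r\sigma\int\dot\alpha\,(e\times n)\cdot dW+\frac1\nu\int\alpha\,\langle[e]R,dN\rangle .$$
The quadratic covariations are deterministic. Hence $S$ is exactly Gaussian, with covariance $\mathcal I\,\Pi$, where
$$\mathcal I=\frac{r^2}{\sigma^2}\int\dot\alpha^2+\frac2{\nu^2}\int\alpha^2=\sqrt2\int(\chi'^2+\chi^2).$$
Put $D_e^0=\exp(e\cdot S-\mathcal I|e|^2/2)$. By (5), $D_e/D_e^0\to1$ in probability. Both densities have mean one and $D_e^0$ has a fixed law, so $\mathbb E|D_e-D^0_e|\to0$.

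*Step 3: averaging over $e$.* Let $E=\Pi(\hat q-q_T)/\sqrt{\sigma\nu r}$ and $s'>s$. By Step 2 and (6), uniformly over estimators,
$$\mathbb P(|E|^2\le s)\le\mathbb E\big[D^0_e\,\mathbf 1\{|E-e\times n|^2\le s'\}\big]+o(1).$$
Integrate over $e$ against the centered Gaussian law with covariance $\gamma^{-1}\Pi$. For fixed $S$, the product of this law with $D_e^0$ is a multiple of a planar Gaussian law with variance $(\mathcal I+\gamma)^{-1}$ per axis. The multiple has expectation one. Anderson's inequality gives
$$\limsup\mathbb P(|E|^2\le s)\le1-e^{-s'(\mathcal I+\gamma)/2}.$$
Let $\gamma\to0$ and $s'\to s$, and let $\chi$ approach the exponential function, so that $\mathcal I\to\sqrt2$. Since $|q_T|/r\to1$, the first claim follows. Integrating the conditional tail bound over $s$ and over the state, with Fatou's lemma, gives the second. In case (B), $\int|\xi|\,d\mathcal L=\sigma\sqrt{8/\pi}$. ∎

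## IV. Angular Momentum Estimation

### A. Estimation of the magnitude

**Lemma 3.** For every $\nu>0$, one can compute from the data on $[T-\rho,T]$ scalars $\hat r,\hat h,\hat\mu$ and unit vectors $\hat n,\hat v$ such that
$$\hat r-|q_T|=O_P(\rho^{1/3}),\quad \hat h-h_T=O_P(\rho^{-2/3}),\quad(\hat\mu,\hat n,\hat v)=(\mu,n,\overline m/\mu)+o_P(1).$$

*Proof.* By Lemma 1, $(Y_T-Y_{T-\rho})/\rho=n\overline m^{\mathsf T}+o_P(1)$. Its leading singular value and vectors give $\hat\mu,\hat n,\hat v$, up to a common sign of the two vectors. Suppose first that the body is not spherical. Then $\hat v$ identifies the energy interval, and (F1) gives a consistent estimate $\hat h_0$ of $h$.

Take $n_b=\lfloor\rho^{5/6}\rfloor$ consecutive blocks of length $\delta=\rho^{-1/3}$ ending at $T$. For integers $|\lambda|\le\rho^2$, let
$$M_j(\lambda)=\delta^{-1}\int_{\text{block }j}e^{-i\lambda t}\,dY .$$
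Complete $\hat n$ to a right-handed orthonormal frame $(e',e'',\hat n)$, and form the periodograms
$$S_1(\lambda)=\frac1{n_b}\sum_j|\hat n^{\mathsf T}M_je_2|^2,\qquad S_2(\lambda)=\frac1{n_b}\sum_j|(e'+ie'')^{\mathsf T}M_j|^2 .$$

The noise contributes a constant independent of $\lambda$, up to a uniform $o_P(1)$. Indeed, consider the average product of one entry of $M_j$ with the conjugate of another. Its term quadratic in the noise is an average of independent subexponential variables of size $\delta^{-1}$, with means independent of $\lambda$. Bernstein's inequality and a union bound over $\lambda$ give a deviation
$$O_P\big(\delta^{-1}\sqrt{\log\rho/n_b}\big)=O_P\big(\rho^{-1/12}\sqrt{\log\rho}\big).$$
The cross term is conditionally Gaussian with variance $O((\delta n_b)^{-1})$, so it also vanishes uniformly. These bounds are entrywise, so they allow the frame to depend on the data.

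On the union of the blocks, $F_t-F_T=O_P(\rho^{1/4})$. By Lemma 1, $\varphi_t$ is therefore affine with slope $F_T$ on each block, up to a uniform $o_P(1)$. Write $F_T=(F^1,F^2)$. By (1), up to $o_P(1)$, the first signal has spectral lines at $kF^1$, with the amplitudes of $m_2$. The second has lines at $\pm(F^2+kF^1)$, $k\in\mathbb Z$, the sign being that of $\hat n\cdot n$.

In each case the amplitudes $c_k$ are summable, and the lines $\lambda_k$ have spacing of order $\rho$. Up to the constant and $o_P(1)$, the periodogram thus equals
$$|c_k|^2\operatorname{sinc}^2\big(\delta(\lambda-\lambda_k)/2\big),$$
where $\lambda_k$ is the line nearest to $\lambda$. Let $\hat\lambda_1>0$ and $\hat\lambda_2$ maximize $S_1$ and $S_2$. Using (F2),
$$\hat\lambda_1=F^1+O_P(\rho^{1/3}),\qquad\hat\lambda_2=\pm(F^2+kF^1)+O_P(\rho^{1/3}),\qquad k=O_P(1).$$

Hence $2\pi\hat\lambda_2/\hat\lambda_1=\pm\Delta(h_T)+O_P(\rho^{-2/3})$ modulo $2\pi$. Since $\Delta\notin\pi\mathbb Z$, comparison with $\Delta(\hat h_0)$ reveals the sign. We correct $\hat n,\hat v,\hat\lambda_2$ accordingly. Let $\hat h$ be the solution of $\Delta(\hat h)\equiv2\pi\hat\lambda_2/\hat\lambda_1\pmod{2\pi}$ nearest to $\hat h_0$, and put $\hat r=\hat\lambda_1P(\hat h)/2\pi$. The rates follow from $\Delta'\ne0$.

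For a spherical body, $h=a_1$ is known and $S_2$ has a single line, at $\pm a_1|q_T|$. This gives both the sign and $\hat r$. ∎

### B. Arbitrary noise level

Let $k_\ell(t)=\ell^{-1}e^{(t-T)/\ell}$ on $[T-L/2,T]$, and zero elsewhere. We propose the estimator
$$\mathcal M=\int k_{\hat\ell}\,dY,\qquad\hat\ell=\frac{\nu\hat r}{\sigma\hat\mu},\qquad\check n=\frac{\mathcal M\hat v}{|\mathcal M\hat v|},\qquad\hat q=\hat r\,\check n .\tag{7}$$
Like the auxiliary state in [6], $\mathcal M$ is not confined to $\mathrm{SO}(3)$. Here it approaches a matrix of rank one.

**Theorem 2.** Let Assumption 1 hold. For all $J,\sigma,\nu$ and $s>0$, estimator (7) satisfies
$$\lim_{\rho\to\infty}\mathbb P\big(|\hat q-q_T|^2\le s\,\sigma\nu|q_T|\big)=\int\big(1-e^{-s\mu/2}\big)\,d\mathcal L .$$
The right side does not depend on $\nu$ and tends to one as $s\to\infty$.

*Proof.* Condition on $\mathcal F_{T-L}$ and let $\ell=\nu r/(\sigma\mu)$. Linearizing $q\mapsto q/|q|$ gives
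$$\int k_\ell(n_t-n_T)\,dt=\frac\sigma r\,\Pi\int k_\ell(W_t-W_T)\,dt+o_P(\rho^{-1/2}).\tag{8}$$
The main term is Gaussian, with variance $(1+o(1))\sigma^2\ell/(2r^2)$ per axis of $n^\perp$.

Since $\hat\ell/\ell\to1$, we have $|k_{\hat\ell}-k_\ell|\le o_P(1)k_{2\ell}$. Replacing $\ell$ by $\hat\ell$ thus changes (8) by $o_P(\rho^{-1/2})$. After an integration by parts, the same holds for $\int k_\ell\,dN$. Lemma 1(iii) now gives
$$\mathcal M\hat v=(\mu+o_P(1))\,n_T+\mu\int k_\ell(n_t-n_T)\,dt+\nu\int k_\ell\,dN\,\frac{\overline m}{\mu}+o_P(\rho^{-1/2}),$$
where the first $o_P(1)$ is scalar.

After normalization, $\check n-n_T$ is, up to $o_P(\rho^{-1/2})$, the main term of (8) plus an independent Gaussian vector in $n^\perp$. The total variance per axis is asymptotically
$$\frac{\sigma^2\ell}{2r^2}+\frac{\nu^2}{2\mu^2\ell}=\frac{\sigma\nu}{\mu r}.$$
The error of $\hat r$ is $o_P(\rho^{1/2})$. Hence $|\hat q-q_T|^2/(\sigma\nu r)$ converges to an exponential variable with mean $2/\mu$. ∎

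### C. Small noise

To reach the constant $\sqrt2$, we must also use the oscillating part of $R$. We first need an attitude estimate whose accuracy does not deteriorate with the speed.

**Lemma 4.** Under the conventions of Section II, there is $C$ such that, for each $\nu\le1$, there are causal estimates $\check R_t\in\mathrm{SO}(3)$ with
$$\limsup_{\rho\to\infty}\ \sup_{T-L/2\le t\le T}\mathbb E|\check R_t-R_t|^2\le C\nu^{3/2}.$$

*Proof.* Let $\mathcal K\subset\mathcal U$ be a compact neighborhood of the union of the tori that meet the support of $x_{T-L}$. Consider (2) on $[0,\Lambda]$, $\Lambda=\sqrt\rho$, with $x_0$ uniform on $\mathcal K$. Choose one of finitely many charts according to $x_0$. On leaving the chart, which has probability $o(1)$, freeze $F$ and continue $\varphi$ linearly.

Put $\ell=\nu^{1/2}$ and $\epsilon=\nu^{3/4}$. Lift $\varphi$ to Euclidean space and round componentwise:
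$$A_j=\lfloor\varphi_{j\ell}/\epsilon\rfloor,\qquad B_j=\lfloor\ell F_{j\ell}/\epsilon\rfloor .$$
By Lemma 1(ii), for large $\rho$ the integer vectors $A_{j+1}-A_j-B_j$ and $B_{j+1}-B_j$ have second moments bounded independently of $\nu$. Their entropies are therefore bounded. The chart, $A_0$, $B_0$ and a rounding $I^c$ of $I_0$ to accuracy $1/\rho$ have entropy $O(\log\rho)$.

On $[j\ell,(j+1)\ell)$, let $R^c_t=\Psi\big(\epsilon A_j+\epsilon B_j(t/\ell-j),I^c\big)$. Then $\mathbb E|R_t-R^c_t|^2\le C\epsilon^2+o(1)$. By Property 1, the time average of the filtering error is at most
$$C\nu^2/\ell+C\epsilon^2+o(1)=2C\nu^{3/2}+o(1).$$
So there is a deterministic $t_*\le\Lambda$ at which the conditional mean has at most this error.

Apply that same functional to the increments of $Y$ on $[t-t_*,t]$, and let $\check R_t$ be a nearest rotation to the result. This projection at most doubles the norm of the error. Since volume is preserved, $x_{t-t_*}$ has a uniformly bounded density. It lies in $\mathcal K$ with probability $1-o(1)$. The bound therefore transfers, up to a constant factor. ∎

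The error of $\check R$ does not vanish as $\rho\to\infty$, while we need $n_T$ to order $\rho^{-1/2}$. The next filter ensures that the first error only multiplies the second.

Put $\hat\Delta=\Delta(\hat h)$ and $\theta=P(\hat h)/\hat r$. Let $\sum_{j=0}^5c_jy^j$ be the real polynomial with double zeros at $e^{\pm i\hat\Delta}$, and with value 1 and derivative 0 at $y=1$. Its coefficients are $O_P(1)$, since $\Delta\notin\pi\mathbb Z$. Define
$$(\mathcal Cg)_t=\sum_jc_j\,g_{t-j\theta},\qquad(\mathcal C^*g)_t=\sum_jc_j\,g_{t+j\theta}.$$

**Lemma 5.** Uniformly over $t$ for which all the times involved lie in $[T-L,T]$, both $(\mathcal CR)_t$ and $(\mathcal C^*R)_t$ equal $n_tn_t^{\mathsf T}R_t+O_P(\rho^{-1}\log\rho)$.

*Proof.* Over intervals of length $5\theta=O_P(1/\rho)$, $q$ varies by a uniform $o_P(1)$. Gronwall's inequality gives $R_{t\pm j\theta}=\Phi_{\pm j\theta|q_t|}(R_t)+O_P(1/\rho)$, where the flow is taken at $\xi_t$.

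By Lemmas 1 and 3, both $\theta|q_t|-P(h_t)$ and $\hat\Delta-\Delta(h_t)$ are uniformly $O_P(\sqrt{\log\rho/\rho})$. The identity $\Phi_P(R)=e^{\Delta[n]}R$ and Taylor's formula give
$$R_{t\pm j\theta}=e^{\pm j\hat\Delta[n_t]}(R_t\pm j\mathcal A_t)+O_P(\rho^{-1}\log\rho),$$
with a matrix $\mathcal A_t$ independent of $j$. Finally, $\sum c_je^{\pm j\hat\Delta[n_t]}=n_tn_t^{\mathsf T}$ and $\sum jc_je^{\pm j\hat\Delta[n_t]}=0$. ∎

From now on, limits are taken as $\rho\to\infty$ and then $\nu\to0$. Equivalently, we work along sequences $\nu\to0$ with $\rho$ as large as needed.

We also split the data. For a fixed $\gamma>0$ and an auxiliary Brownian motion $N'$, put
$$Y^1=Y+\nu\gamma^{-1}N',\qquad Y^2=Y-\nu\gamma N' .\tag{9}$$
These are measurements of $R$ with independent noises $\nu_1N^1$ and $\nu_2N^2$, where $\nu_1=\nu\sqrt{1+\gamma^{-2}}$ and $\nu_2=\nu\sqrt{1+\gamma^2}$. All the estimates constructed so far are now computed from $Y^1$. Given the motion and $Y^1$, the integrals against $N^2$ below are therefore Wiener integrals.

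**Theorem 3.** Let Assumption 1 hold. For all $J,\sigma$ and $s>0$,
$$\lim_{\nu\to0}\ \liminf_{\rho\to\infty}\,p_q(s)=1-e^{-s/\sqrt2}.$$

*Proof.* Let $k=k_\ell$ with $\ell=\nu_2\hat r/(\sqrt2\sigma)$. Take $\hat q=\hat r\,n^+$, where
$$n^+=\check n+\tfrac12(\mathbf I-\check n\check n^{\mathsf T})\int k\,\Big(d(\mathcal CY^2)\,\check R_t^{\mathsf T}-\check R_t\,d(Y^2-\mathcal CY^2)^{\mathsf T}\Big)\check n .\tag{10}$$

*Signal.* Put $d_t=n_t-\check n$. For unit vectors,
$$(\mathbf I-\check n\check n^{\mathsf T})n_t=d_t+O(|d_t|^2),\qquad(\mathbf I-n_tn_t^{\mathsf T})\check n=-d_t+O(|d_t|^2).$$
By Lemma 5, each of the two projected terms in (10), including its sign, has drift
$$d_t+O\big(|d_t||\check R_t-R_t|+|d_t|^2\big)+O_P(\rho^{-1}\log\rho).$$
The proof of Theorem 2 gives $\int k|d_t|^2=O_P(\nu/\rho)$, and Lemma 4 gives $\int k|\check R-R|^2=o_P(1)$. By the Cauchy–Schwarz inequality, the signal part of $n^+-n_T$ is
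$$\int k(n_t-n_T)\,dt+o_P(\sqrt{\nu/\rho}).$$

*Noise.* Its component along $e\perp\check n$ is $\frac12\nu_2\int\langle H_e,dN^2\rangle$, where
$$H_e=\mathcal C^*(k\,e\check n^{\mathsf T}\check R)-(1-\mathcal C^*)(k\,\check ne^{\mathsf T}\check R).$$
Replace $\check R$ by $R$ using Lemma 4, and then apply Lemma 5. Shifts by $j\theta$ change $k$ by a factor $1+o_P(1)$, except on end intervals of length $O_P(1/\rho)$. Hence
$$\int\big|H_e-k(e\check n^{\mathsf T}-\check ne^{\mathsf T})R\big|^2dt=o_P(1/\ell).$$
As $\int k^2\sim1/(2\ell)$, the conditional covariance of the noise is $\frac{\nu_2^2}{4\ell}(\Pi+o_P(1))$.

Together with (8), this shows that $n^+-n_T$ is asymptotically a centered isotropic Gaussian vector in $n^\perp$, with variance per axis
$$\frac{\sigma^2\ell}{2r^2}+\frac{\nu_2^2}{4\ell}\sim\frac{\sigma\nu_2}{\sqrt2\,r}.$$
So $|\hat q-q_T|^2/(\sigma\nu|q_T|)$ converges to an exponential variable with mean $\sqrt{2(1+\gamma^2)}$. Letting $\gamma\to0$ and using Theorem 1 completes the proof. ∎

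## V. Angular Speed Estimation

For a spherical body, $\omega=a_1q$, and Theorems 1–3 apply directly. Suppose now that the body is not spherical. From (1),
$$\partial_{\varphi_1}\Psi=\tfrac1{2\pi}[Pw-\Delta n]R,\qquad\partial_{\varphi_2}\Psi=[n]R .$$
On each torus, the Gram matrix of these derivatives depends only on $\varphi_1$. Since $w\cdot n=h$ and $|w|^2=h^2+|V|^2$, its average is
$$G(h)=2\begin{bmatrix}\eta^2+P^2\vartheta/(4\pi^2)&\eta\\ \eta&1\end{bmatrix}\succ0,\qquad\eta=\frac{Ph-\Delta}{2\pi}.$$
With $\Sigma$ as in (3), define
$$\Xi(h)=\sqrt2\,G^{-1/2}\big(G^{1/2}\Sigma G^{1/2}\big)^{1/4}G^{-1/2}.\tag{11}$$
Draw an invariant torus according to $\mathcal L$. Given the torus, draw independently a uniform angle $\varphi$ and a centered Gaussian vector $\zeta$ with covariance $\Xi(h)$. Put
$$p_\infty(s)=\mathbb P\big(|\partial_\varphi w(\varphi,I)\,\zeta|^2\le s\big).$$
Since $\partial_\varphi w\,f=Xw=RJ^{-1}V\neq0$, the function $p_\infty$ is continuous and takes values in $(0,1)$.

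**Theorem 4.** Let Assumption 1 hold and let the body be nonspherical. For all $\sigma$ and $s>0$,
$$\lim_{\nu\to0}\ \liminf_{\rho\to\infty}\,p_\omega(s)=\lim_{\nu\to0}\ \limsup_{\rho\to\infty}\,p_\omega(s)=p_\infty(s).$$
Moreover, for every fixed $\nu>0$, no estimator satisfies $|\hat\omega-\omega_T|/|\omega_T|\to0$ in probability as $\rho\to\infty$.

*Proof.* Put $\ell=\sqrt{\nu/\sigma}$ and $\epsilon=\sigma^{1/4}\nu^{3/4}$, so that $\epsilon=\sigma\ell^{3/2}$ and $\epsilon^2\ell=\nu^2$. Fix $M>0$, let $t_1=T-M\ell$, and write $t=T+\ell\tau$ with $\tau\in[-M,0]$.

*Step 1: the local model.* The quantities
$$\varphi^0_t=\varphi_{t_1}+F_{t_1}(t-t_1),\quad R^0_t=\Psi(\varphi_t^0,I_{t_1}),\quad H_t=\partial_\varphi\Psi(\varphi^0_t,I_{t_1}),\quad A=\partial_\varphi w(\varphi^0_T,I_{t_1})$$
are $\mathcal F_{t_1}$-measurable. Put $U_\tau=(F_t-F_{t_1})/(\sigma\sqrt\ell)$ and $Z_\tau=\int_{-M}^\tau U$. By Lemma 1, $U$ converges conditionally to a Brownian motion with covariance $\Sigma$. Also, uniformly in $\tau$,
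$$\varphi_t=\varphi_t^0+\epsilon Z_\tau+o_P(\epsilon),\qquad R_t=R^0_t+\epsilon H_tZ_\tau+o_P(\epsilon),\tag{12}$$
$$\omega_T/|q_{t_1}|=w(\varphi^0_T,I_{t_1})+\epsilon AZ_0+o_P(\epsilon).\tag{13}$$

Consider the linear model in which $\dot Z=U$ is this Brownian motion and one observes $dB=GZ\,d\tau+dB^0$. Here $B^0$ is an independent Brownian motion with covariance $G$. The posterior law of $Z_0$ is Gaussian, with a deterministic covariance $\Xi_M$.

Diagonalizing $G^{1/2}\Sigma G^{1/2}$ splits the model into two double integrators observed in unit noise. For process noise variance $\lambda$, the stationary Riccati equation gives the position variance $\sqrt2\,\lambda^{1/4}$. Hence $\Xi_M\to\Xi$ as $M\to\infty$.

*Step 2: no estimator does better.* Condition on $\mathcal F_{t_1}$. By compactness, we may assume that $I_{t_1}$ and $A$ converge. Let $\tilde{\mathbb P}$ keep the law of the motion but set $dY=R^0dt+\nu\,d\tilde N$ after $t_1$, with $\tilde N$ an independent Brownian motion.

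The matrix $H_t^*H_t$ is rapidly periodic with mean $G$. So $B_\tau=\ell^{-1/2}\int_{t_1}^tH^*d\tilde N$ converges under $\tilde{\mathbb P}$ to a Brownian motion with covariance $G$. By Girsanov's formula and (12),
$$\log\frac{d\mathbb P}{d\tilde{\mathbb P}}=\Theta(U,B)+o_P(1),\qquad\Theta(U,B)=\int Z\cdot dB-\frac12\int Z^{\mathsf T}GZ\,d\tau .$$
Integration by parts shows that $\Theta$ is continuous for the uniform norm. In the limit, $e^\Theta$ is the likelihood ratio of the linear model and has mean one. The densities $d\mathbb P/d\tilde{\mathbb P}$ are therefore uniformly integrable.

Under $\tilde{\mathbb P}$, any estimator is independent of $U$. Let $s'>s$. By (13), its conditional success probability is at most
$$\tilde{\mathbb E}\,\sup_{y\in\mathbb R^3}\tilde{\mathbb E}\big[\min(e^{\Theta},C)\,\mathbf 1\{|AZ_0-y|^2\le s'\}\,\big|\,B\big],$$
up to an error that vanishes in the limit when $C\to\infty$.

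By Skorokhod's theorem, realize the convergence of $U$ and of $B$ almost surely on the two factors of a product space. After a slight increase of $s'$, the limit superior of the last display is at most the same expression in the linear model. By Anderson's inequality, that expression is at most $\mathbb P(|A\zeta_M|^2\le s')$, where $\zeta_M$ is centered Gaussian with covariance $\Xi_M$.

Average over $\mathcal F_{t_1}$, using $\varphi_T^0-\varphi_T=o_P(1)$ and Lemma 1(iv). Letting $M\to\infty$ and $s'\to s$ gives $\limsup p_\omega(s)\le p_\infty(s)$.

*Step 3: an estimator that attains the bound.* The stationary Kalman–Bucy filter of the linear model has the form $\int K(\tau)G^{-1}dB$. Its kernel decays exponentially and reproduces affine signals. Truncate it to $[-M,0]$ and add an exponentially small correction, so that
$$\int_{-M}^0K\,d\tau=\mathbf I,\qquad\int_{-M}^0\tau K\,d\tau=0 .\tag{14}$$
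The resulting kernel is continuous in $h$, and its error covariance tends to $\Xi$ as $M\to\infty$.

Use the splitting (9). Lemma 3 gives a consistent estimate $\hat I$ and identifies which of the two orbits $m$ follows. It thus selects, from a finite family, a chart containing the motion. The choice is immaterial, since charts differ by a translation of $\varphi$ that depends smoothly on $I$.

Let $\check\varphi_t$ minimize $\int_{t_1}^T|\Psi(\check\varphi_t,\hat I)-\check R_t|^2dt$, within $\epsilon^2\ell$, over affine functions of $t$. The competitor $\varphi^0$ has cost $O_P(\epsilon^2\ell)$, by Lemma 4 and (12). Since $\Psi(\cdot,\hat I)$ embeds the torus, $\check\varphi-\varphi^0$ has mean square distance $O_P(\epsilon^2)$ from $2\pi\mathbb Z^2$.

An affine function with this property stays within $O_P(\epsilon)$ of a single lattice point. Removing that point, we have $\check\varphi_t=\varphi^0_t+\epsilon\check Z_\tau$, where $\check Z$ is affine and $O_P(1)$. With $K$ and $G$ evaluated at $\hat h$, define
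$$\hat\varphi=\check\varphi_T+\frac1\ell\int_{t_1}^TK(\tau)\,G^{-1}\partial_\varphi\Psi(\check\varphi_t,\hat I)^*\big(dY^2-\Psi(\check\varphi_t,\hat I)\,dt\big),\qquad\hat\omega=\hat r\,w(\hat\varphi,\hat I).$$
Let $B^2_\tau=\ell^{-1/2}\int_{t_1}^tH^*dN^2$. By (12) and averaging of $H^*H$,
$$\frac{\hat\varphi-\varphi_T}{\epsilon}=\check Z_0-Z_0+\int K(Z-\check Z)\,d\tau+\sqrt{1+\gamma^2}\int KG^{-1}dB^2+o_P(1).$$
The terms in $\check Z$ cancel by (14). Conditionally on $\mathcal F_{t_1}$, the remaining main terms converge to a centered Gaussian vector. Its covariance tends to $\Xi$ as $\gamma\to0$ and $M\to\infty$. Since
$$(\hat\omega-\omega_T)/|q_T|=A(\hat\varphi-\varphi_T)+o_P(\epsilon),$$
we obtain $\liminf p_\omega(s)\ge p_\infty(s)$.

*Step 4: fixed noise.* Suppose the relative error could vanish at some $\nu>0$. By adding noise to the data, it could then vanish at every smaller $\nu$. This would give $p_\infty(s)=1$, a contradiction. ∎

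## VI. Examples

### A. Spherical body

Here $\mu=1$. At every noise level, the normalized squared error of (7) converges to an exponential variable with mean 2, against the bound $\sqrt2$. Every limiting quantile of the error is thus within a factor $2^{1/4}\approx1.19$ of the best possible. In case (B), the optimal angular speed error has order $T^{1/4}$.

### B. Axisymmetric body

Let $J^{-1}$ have eigenvalues $a,a,a+\delta$ with $\delta\ne0$. Let $c$ be the cosine of the angle between $q$ and the symmetry axis. As angles we may use precession and proper rotation, whose rates are $a|q|$ and $\delta c|q|$. They differ from $\varphi$ by a linear change of variables, under which the linear model of Section V is covariant. In these angles,
$$\Sigma=\begin{bmatrix}a^2&a\delta c\\a\delta c&\delta^2\end{bmatrix},\qquad G=2\begin{bmatrix}1&c\\c&1\end{bmatrix}.$$
Only precession moves $w$. Given $c$, in the limit of Theorem 4, the optimal error divided by $\sigma^{1/4}\nu^{3/4}|q_T|$ is the absolute value of a centered Gaussian variable with variance $\delta^2c^2(1-c^2)\Xi_{11}$. In case (B), any $\delta\ne0$ raises the order of the optimal angular speed error from $T^{1/4}$ to $T^{1/2}$.

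## VII. Conclusion

For a rapidly spinning body under white torque and white attitude noise, the optimal momentum error grows like the square root of the spin rate. The optimal angular speed error of a nonspherical body grows linearly. We obtained both limit laws for small noise.

Three questions remain open. The exact optimal laws at a fixed noise level are not determined here. Our attainability results hold in distribution, and mean square versions would require estimates near the boundary of $\mathcal U$, in particular near the separatrix. Finally, our estimators process windows of data, and we do not know whether a finite-dimensional recursive observer attains the same limits.

## References

[1] S. Salcudean, "A globally convergent angular velocity observer for rigid body motion," *IEEE Trans. Automat. Control*, vol. 36, 1991.

[2] T.-H. Wu and T. Lee, "Angular velocity observer for velocity-free attitude tracking control on SO(3)," *Proc. European Control Conf.*, 2015.

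[3] S. Berkane, A. Abdessameud, and A. Tayebi, "Global exponential angular velocity observer for rigid body systems," arXiv:1603.09234, 2016.

[4] L. Magnis and N. Petit, "Angular velocity nonlinear observer from vector measurements," *Automatica*, vol. 75, 2017.

[5] I. Sarras, "Global exponential estimation of rigid body angular velocity directly from multiple vector measurements," *Proc. European Control Conf.*, 2020.

[6] F. Ferrante and G. Besançon, "On angular speed estimation of rigid bodies," *IEEE Control Syst. Lett.*, doi:10.1109/LCSYS.2021.3090034; extended version, arXiv:2103.03310.

[7] S. Bonnabel and A. Barrau, "An intrinsic Cramér–Rao bound on SO(3) for (dynamic) attitude filtering," arXiv:1503.04701, 2015.

[8] J. Picard, "Efficiency of the extended Kalman filter for nonlinear systems with small noise," *SIAM J. Appl. Math.*, vol. 51, 1991.

[9] B. Z. Bobrovsky and M. Zakai, "A lower bound on the estimation error for certain diffusion processes," *IEEE Trans. Inform. Theory*, vol. 22, 1976.

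[10] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.

[11] M. Kaasalainen, "Interpretation of lightcurves of precessing asteroids," *Astron. Astrophys.*, vol. 376, 2001.

[12] T. E. Duncan, "On the calculation of mutual information," *SIAM J. Appl. Math.*, vol. 19, 1970.

[13] L. D. Landau and E. M. Lifshitz, *Mechanics*, 3rd ed. Pergamon, 1976.

[14] R. Montgomery, "How much does the rigid body rotate? A Berry's phase from the 18th century," *Amer. J. Phys.*, vol. 59, 1991.
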